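# SHARP LIMITS OF THE LOCAL BOOTSTRAP FOR LINEAR SMOOTHERS OF TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local bootstrap imitates only the joint law of an observation and $m$ lagged values. This suffices for kernel estimators of a conditional expectation. We determine how far it suffices for other linear smoothers whose normalized weights tend weakly to zero, a class which includes additive and series estimators converging more slowly than $T^{-1/2}$. The weights are supported on a compact cube, and the process satisfies polynomial strong mixing, moment and bounded density conditions. We show that the variance of the limiting law exceeds its bootstrap counterpart by a factor of at most $m$, however strong the serial dependence. For weights localized in $r$ coordinates the factor is at most $\mu_r$, the largest number of translates of an $r$-point set inside the lag set, and the centered bootstrap is consistent if $\mu_r=1$. For every lag set, Gaussian autoregressions show that these constants cannot be improved. We obtain the exact worst-case asymptotic coverage of the centered bootstrap interval and the exact number of consecutive observations whose law determines the limit.

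*Key words and phrases:* Resampling, confidence intervals, whitening by windowing, additive models, series estimators.

## 1. Introduction

Consider a strictly stationary real process $\{X_t\}$, a Borel function $\phi$ and a fixed set of lags $I=\{i_1,\dots,i_m\}$, $0\le i_1<\dots<i_m$. Put

$$Y_t=(X_{t-i})_{i\in I},\qquad g(y)=E(\phi(X_{t+1})\mid Y_t=y),\qquad \varepsilon_t=\phi(X_{t+1})-g(Y_t).$$

No Markov property is assumed, so the errors $\varepsilon_t$ may be serially correlated. Given $X_1,\dots,X_T$, many estimators of $g(x)$, or of another linear functional of $g$, have the form

$$\hat\theta=\frac1n\sum_t\hat W_T(Y_t)\,\phi(X_{t+1}).\tag{1.1}$$

Here $n=T-i_m-1$, sums run over $i_m<t<T$, and the weight function $\hat W_T$ is computed from the $Y_t$. We write $\bar\theta=n^{-1}\sum_t\hat W_T(Y_t)g(Y_t)$, so that $\hat\theta-\bar\theta$ is the stochastic error.

The local bootstrap keeps the $Y_t$ and the weights fixed. Independently over $t$, it replaces $X_{t+1}$ by a variable $X^*_{t+1}$ with

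$$P^*(X^*_{t+1}=X_{j+1})=\frac{K((Y_t-Y_j)/b)}{\sum_{j'}K((Y_t-Y_{j'})/b)}.\tag{1.2}$$

Substitution in (1.1) gives $\hat\theta^*$. Paparoditis and Politis (2000), building on a proposal of Shi (1991) for independent data, proved consistency of this scheme for kernel estimators under strong mixing. They concluded that a bootstrap for nonparametric estimators need only imitate the relevant conditional law. They related this to the *whitening by windowing* principle of Hart (1996); see also Robinson (1983) and Neumann and Kreiss (1998).

Our purpose is to find the exact extent of this conclusion for estimators of the form (1.1). The answer involves the numbers

$$\mu_r=\max_{A\subset I,\ |A|=r}\#\{k\in\mathbb Z:A+k\subset I\},\qquad 1\le r\le m.\tag{1.3}$$

We always have $\mu_1=m$ and $\mu_m=1$. For consecutive lags, $\mu_r=m-r+1$.

Under the assumptions of Section 2, the bootstrap underestimates the variance by a factor of at most $\mu_r$ when the weights are localized in $r$ coordinates. The bound $m$ needs no localization, only weak convergence of the normalized weights to zero. These bounds do not depend on the strength of the dependence, and each is best possible. The worst asymptotic coverage of a nominal 95% interval is therefore 95% with one lag, 83.4% with two, 74.2% with three and 67.3% with four.

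The closest earlier work is that of Chen, Liao and Sun (2014). They showed that sieve estimators of irregular functionals have the same asymptotic variance as for independent data, even if the score is not a martingale difference. Their result uses a high-level condition on the autocovariances of the score. Our examples show that, with two or more lags of the same series, irregularity, smooth joint densities and geometric mixing do not suffice for that conclusion. Our upper bound states what remains true without the condition. Chen and Christensen (2015) treat series estimators with martingale difference errors, for which the problem does not arise. For additive autoregressions with white noise errors, the asymptotic variance is the sum of the component variances (Wang and Yang (2007), Corollary 2.1). We find that under serial correlation such a sum can be too small by a factor arbitrarily close to $m$.

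Section 2 gives the assumptions and the upper bounds. Section 3 contains the matching examples, Section 4 a summary, and Section 5 the proofs.

## 2. Assumptions and limits of the bootstrap approximation

Fix a compact interval $D$. All weight functions vanish outside the cube $D^I$. Integrals over powers of $D$ and the norms $\|\cdot\|_q$ refer to the uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$. For $A\subset I$ we write $y_A=(y_i)_{i\in A}$. The process satisfies the following conditions.

**(A1)** For some $s>8$ we have $E|\phi(X_1)|^s<\infty$, and the strong mixing coefficients satisfy $\sum_{j\ge N}\alpha(j)^{1-2/s}=O(N^{-1})$.

**(A2)** On a neighborhood of $D^I$, the vector $Y_t$ has a continuous positive density $f$, the functions $g$ and $v(y)=E(\varepsilon_t^2\mid Y_t=y)$ are continuous, $v$ is positive, and $E(|\phi(X_{t+1})|^s\mid Y_t=y)$ is bounded.

**(A3)** Let $Y_0\vee Y_l$ be the vector of the distinct variables occurring in $Y_0$ and $Y_l$. On the corresponding power of $D$, the measure

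$$E\big[(1+|\varepsilon_0|)(1+|\varepsilon_l|)\,1\{Y_0\vee Y_l\in\cdot\,\}\big]$$

has a density which is bounded uniformly in $l\ge1$.

Condition (A1) is taken from Paparoditis and Politis (2000), and (A3) is a moment version of their condition on joint densities. The densities in (A3) need not be continuous. The next two conditions concern the resampling rule and the estimator.

**(A4)** $K$ is a Lipschitz probability density with compact support, $b\to0$ and $Tb^{3m}\to\infty$.

**(A5)** There are nonrandom functions $W_T\ne0$ such that $w_T=W_T/\|W_T\|$ and $\hat w_T=\hat W_T/\|W_T\|$ satisfy $\|w_T\|_\infty=o(\sqrt T)$ and, in probability,

$$\frac1{\sqrt n}\sum_t(\hat w_T-w_T)(Y_t)\,\varepsilon_t\to0,\qquad \frac1n\sum_t(\hat w_T-w_T)^2(Y_t)(1+\varepsilon_t^2)\to0.$$

The kernel estimator at an interior point $x$ satisfies (A5) if $h\to0$ and $Th^m\to\infty$. Its weight function is $W_T=h^{-m}K((x-\cdot)/h)/f(x)$ times a factor tending to one in probability. Series estimators are covered by the following result.

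**PROPOSITION 2.1.** *Assume* (A1)–(A3). *Let $\mathcal S_T$ be a finite-dimensional space of bounded functions on $D^I$, with a basis $\psi=(\psi_1,\dots,\psi_N)'$ that is orthonormal under the law of $Y_t$. Suppose that $\zeta_T=\sup_y|\psi(y)|$ satisfies $\zeta_T^4=o(T)$. Then every nonzero linear functional of the least squares fit over $\mathcal S_T$ satisfies* (A5), *with $W_T$ the Riesz representer of the functional in $\mathcal S_T$.*

We now specify in what sense an estimator is nonparametric.

**DEFINITION 2.1.** The estimator has *order at least $1$* if $w_T\to0$ weakly in $L^2(D^I)$. For $2\le r\le m$, it has *order at least $r$* if

$$\Big\|\int|w_T|\,dy_{I\setminus A}\Big\|\to0\qquad\text{for all }A\subset I\text{ with }|A|<r.\tag{2.1}$$

*Remark 2.1.* Suppose that $\|W_T\|\to\infty$ and that $E[W_T(Y_t)u(Y_t)]$ stays bounded for every $u$ in a dense subset of $L^2(D^I)$. Then the order is at least $1$. The first requirement says that the standard error for independent data is of larger order than $T^{-1/2}$. The second is automatic for a fixed functional on nested series spaces.

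Higher orders correspond to slower rates. Suppose that $h\to0$, that $\int|W_T|\,dy_{I\setminus A}\le Ch^{-|A|}$ for all $A$, and that $\|W_T\|^2\asymp h^{-r}$. The square of the norm in (2.1) is then $O(h^{r-|A|})$, so the order is at least $r$. In particular, the kernel estimator has order $m$.

Define $\xi_t=w_T(Y_t)\varepsilon_t$ and

$$\gamma_T(l)=E\xi_0\xi_l,\qquad \sigma_T^2=\frac{\|W_T\|^2\gamma_T(0)}n,\qquad \lambda_T=\frac{\sum_{l\in\mathbb Z}\gamma_T(l)}{\gamma_T(0)}.$$

Let $l_r=\max\{l\ge0:|I\cap(I+l)|\ge r\}$. Thus $l_r=0$ if and only if $\mu_r=1$.

**THEOREM 2.1.** *Assume* (A1)–(A5).

i) *The conditional law of $(\hat\theta^*-E^*\hat\theta^*)/\sigma_T$ converges weakly to $N(0,1)$ in probability. The sequence $\lambda_T$ is bounded, and $(\hat\theta-\bar\theta)/\sigma_T\Rightarrow N(0,\lambda)$ along every subsequence on which $\lambda_T\to\lambda$.*

ii) *If the estimator has order at least $r$, then*

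$$\limsup_{T\to\infty}\lambda_T\le\mu_r,\tag{2.2}$$

*and $\gamma_T(l)\to0$ whenever $|I\cap(I+l)|<r$. If in addition $\mu_r=1$, then $\lambda_T\to1$ and the centered bootstrap is consistent.*

iii) *If the estimator has order at least $r$ and $\hat\xi_t=\hat W_T(Y_t)\{\phi(X_{t+1})-E^*\phi(X^*_{t+1})\}$, then*

$$\frac{\sum_{|t-t'|\le l_r}\hat\xi_t\hat\xi_{t'}}{\sum_t\hat\xi_t^2}-\lambda_T\to0\quad\text{in probability.}$$

Fix $z>0$ and let $c_T^*$ be the bootstrap quantile of $|\hat\theta^*-E^*\hat\theta^*|$ at level $2\Phi(z)-1$. Parts i) and ii) give

$$\liminf_{T\to\infty}P(|\hat\theta-\bar\theta|\le c^*_T)\ge2\Phi(z/\sqrt{\mu_r})-1.\tag{2.3}$$

Likewise, the interval $\hat\theta\pm\sqrt{\mu_r}\,c_T^*$ has at least the nominal asymptotic coverage. Part iii) estimates the missing factor by a covariance sum of fixed length, as in Hansen and Hodrick (1980), although the errors may be correlated at all lags.

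*Remark 2.2.* The bound (2.2) does not follow from the list of lags at which correlation survives. For $I=\{0,1,4,6\}$ and $r=1$ this list is $\{-6,\dots,6\}$. A general stationary sequence with this range of correlation can have variance ratio $7$, whereas (2.2) gives $4$.

*Remark 2.3.* No bound holds without the order condition. Take $\phi(z)=z$, $W_T=1$ on $D^I$, and the Gaussian process $X_t=\beta X_{t-i_m-2}+e_t$ with unit variance and $0<\beta<1$. Let $D$ be symmetric with $P(Y_0\in D^I)\ge3/4$. Then $\gamma_T(j(i_m+2))\ge\beta^{|j|}/2$, and the other covariances vanish by symmetry. Hence $\lambda_T$ is arbitrarily large for $\beta$ near one.

## 3. Gaussian examples

In this section $\phi(z)=z$ and $D=[-R,R]$.

*The processes.* Every finite sequence in $(-1,1)$ is the sequence of partial autocorrelations of a stationary autoregression (Barndorff-Nielsen and Schou (1973)). Let $p=i_m+1$, $l\ge1$ and $\beta,\beta'\in(-1,1)$. Denote by $\mathcal G(\beta,\beta',l)$ the centered Gaussian autoregression with unit variance whose partial autocorrelation is $\beta$ at lag $p$, $\beta'$ at lag $p+l$ and zero elsewhere. We shall see that $g(y)=\beta y_{i_m}$.

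*The estimators.* Divide $D$ into $J$ equal cells, and let $\mathcal U_J$ be the space of functions that are affine on each cell. Choose $A\subset I$ with $|A|=r$ and a nonempty set $\mathcal K$ of integers such that $A+k\subset I$ for all $k\in\mathcal K$. Using the observations with $Y_t\in D^I$, fit by least squares the model

$$a_0+a'y+\sum_{k\in\mathcal K}q(y_{A+k}),\qquad q\in\mathcal U_J^{\otimes r}.\tag{3.1}$$

Let $\hat\theta$ be the fitted value at $x$. For $r=1$ this is an additive model with a common nonlinear component, of the kind studied by Carroll, Härdle and Mammen (2002). The model is correctly specified, since $g$ is linear.

**THEOREM 3.1.** *For every $\delta>0$ there is an $R$ such that the following holds for all the processes and estimators above and for every $x\in D^I$, provided that $J\to\infty$ and $J^{2r}=o(T)$. Conditions* (A1)–(A3) *and* (A5) *hold, the estimator has order at least $r$, $P(\bar\theta=g(x))\to1$, and*

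$$\limsup_{T\to\infty}|\lambda_T-\Lambda|\le\delta,\qquad \Lambda=\frac1{|\mathcal K|}\sum_{k,k'\in\mathcal K}\operatorname{Corr}(\varepsilon_k,\varepsilon_{k'}).\tag{3.2}$$

*Moreover:*

i) *If $l=1$ and $\beta'=-\beta$, then $\Lambda\to|\mathcal K|$ as $\beta\to1$.*

ii) *If $\mathcal K=\{0,l\}$, then $\Lambda=1-\beta\beta'$.*

iii) *The law of $i_m+l+1$ consecutive observations does not depend on $\beta'$, and $\lambda_T=1$ if $\beta'=0$.*

*At points $x$ with equal coordinates, the conclusions for $r=1$ and $|\mathcal K|=m$ also hold for the ordinary additive fit $\sum_{i\in I}q_i(y_i)$, $q_i\in\mathcal U_J$.*

**COROLLARY 3.1.** *Let $I$ and $r$ be such that $\mu_r\ge2$.*

i) *Over all settings satisfying* (A1)–(A5) *with order at least $r$, the limit points of $\lambda_T$ have supremum $\mu_r$ and infimum $0$. The infimum of the left side of* (2.3) *equals its right side.*

ii) *For every $\delta\in(0,1)$ there are an estimator of order at least $r$ and two Gaussian autoregressions with the following property. Let $\hat c_T$ be any half-width such that $\hat c_T/c_T\to1$ in probability, where the constants $c_T$ depend only on the law of $(X_{t+1},Y_t)$. If $\hat\theta\pm\hat c_T$ covers $g(x)$ with asymptotic probability at least $2\Phi(z)-1$ under the first process, then under the second*

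$$\liminf_{T\to\infty}\frac{c_T}{z\sigma_T}\ge\sqrt{\mu_r-\delta},$$

*although the half-width $z\sigma_T$ is asymptotically exact there.*

iii) *For given weights $W_T$ of order at least $r$, the law of $i_m+l_r+2$ consecutive observations determines $\lambda_T$ up to $o(1)$. In general, the law of $i_m+l_r+1$ consecutive observations does not.*

Thus the inflation by $\sqrt{\mu_r}$ cannot be reduced by any method whose half-width depends asymptotically only on the conditional and marginal laws. For $m\ge2$ consecutive lags starting at zero and $r=1$, the relevant segment has length $2m$, compared with $m+1$ for the kernel estimator.

*Example 1.* Let $I=\{0,1\}$ and

$$X_{t+1}=0.64X_t+0.8X_{t-1}-0.8X_{t-2}+0.36\,e_{t+1},$$

with independent standard normal $e_t$. This is $\mathcal G(0.8,-0.8,1)$. Fit $a_0+a'y+q(y_0)+q(y_1)$. Then $\Lambda=1.64$. For large $R$, the nominal 95% interval has asymptotic coverage close to 87.4% at every point of $D^I$.

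## 4. Conclusions

Under (A1)–(A5), imitating the law of $(X_{t+1},Y_t)$ suffices for all linear smoothers of order at least $r$ exactly when $\mu_r=1$. This covers kernel estimators, and all smoothers of order at least $1$ on a single lag. Otherwise the same $r$ observations can produce a large weight in as many as $\mu_r$ different terms, and the correlation between the corresponding errors survives smoothing. No other serial correlation survives, and the largest possible effect is the factor $\mu_r$.

Our results concern the stochastic error, as in the alternative described in Remark 2.2 of Paparoditis and Politis (2000). We have not treated estimation of the bias $\bar\theta-g(x)$. In the examples this bias vanishes, and recentering the bootstrap distribution cannot repair its variance.

## 5. Proofs

Lemma 5.1 is a covariance bound for arbitrary square integrable weights, and Lemma 5.2 controls the resampling moments. Together they give Theorem 2.1 i). The main step is Lemma 5.3, which splits a weight function into pieces attached to subsets of $I$. Two pieces remain correlated only if they are attached to the same observations.

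We take $\{X_t\}$ to be two-sided and often drop the index $T$. Constants $C$ do not depend on $T$. For complex variables, $\operatorname{Cov}(Z,Z')=EZZ'-EZ\,EZ'$. We use the inequality of Davydov (1968): for $q>2$,

$$|\operatorname{Cov}(Z,Z')|\le C\alpha^{1-2/q}(E|Z|^q\,E|Z'|^q)^{1/q},$$

where $\alpha$ is the strong mixing coefficient between $Z$ and $Z'$. By monotonicity, (A1) implies $\alpha(j)^{1-2/s}=O(j^{-2})$. For the use of interpolation in mixing inequalities, see Bradley and Bryc (1985).

**LEMMA 5.1.** *Assume* (A1)–(A3) *and fix an integer $c>i_m$. Let $l\ge0$ and $u,u'\in L^2(D^I)$. Let $Z$ be a function of $\{X_t,t\le c\}$ and $Z'$ a function of $\{X_t,t\ge l-c\}$, with*

$$|Z|\le|u(Y_0)|(1+|\varepsilon_0|),\qquad |Z'|\le|u'(Y_l)|(1+|\varepsilon_l|).$$

*Then $|\operatorname{Cov}(Z,Z')|\le\rho(l)\|u\|\|u'\|$, where $\rho(l)=C(1+|l|)^{-s/(s-1)}$.*

PROOF. For $l\le4c$, use the Cauchy–Schwarz inequality and (A2). For $l>4c$, write $Z=u(Y_0)U$ and $Z'=u'(Y_l)U'$, setting $U$ or $U'$ to zero where the weight vanishes. Consider the bilinear form

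$$\mathcal B(u_1,u_2)=\operatorname{Cov}(u_1(Y_0)U,\ u_2(Y_l)U').$$

The vectors $Y_0$ and $Y_l$ share no variable, so (A2) and (A3) give $|\mathcal B|\le C\|u_1\|_1\|u_2\|_1$. Davydov's inequality and (A2) give $|\mathcal B|\le Cl^{-2}\|u_1\|_s\|u_2\|_s$.

The associated operator therefore has norm $O(1)$ from $L^1$ to $L^\infty$ and norm $O(l^{-2})$ from $L^s$ to $L^{s/(s-1)}$. The Riesz–Thorin theorem with parameter $s/(2s-2)$ bounds its norm on $L^2$ by $Cl^{-s/(s-1)}$. ∎

The sequence $\rho$ is summable. Hence, if $Z_t=F(X_{t-c},\dots,X_{t+c})$ and $|Z_t|\le|u(Y_t)|(1+|\varepsilon_t|)$, then

$$\operatorname{Var}\Big(\frac1n\sum_tZ_t\Big)\le\frac{C\|u\|^2}n.\tag{5.1}$$

Define $\Gamma_l(u,u')=E[u(Y_0)\varepsilon_0\,u'(Y_l)\varepsilon_l]$. Both factors are centered, so $|\Gamma_l(u,u')|\le\rho(l)\|u\|\|u'\|$. By (A2) and (A3) there are bounded functions $\kappa_l$, not depending on $T$, such that

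$$\Gamma_l(u,u')=\int u\big((x_{-i})_{i\in I}\big)\,u'\big((x_{l-i})_{i\in I}\big)\,\kappa_l(x)\,dx.\tag{5.2}$$

Here $x$ has one coordinate in $D$ for each time in $(-I)\cup(l-I)$. Also, $\gamma_T(0)$ is bounded away from zero and infinity.

**LEMMA 5.2.** *Assume* (A1), (A2) *and* (A4). *Uniformly over the $t$ with $Y_t\in D^I$,*

$$E^*\phi(X^*_{t+1})=g(Y_t)+o_P(1),\quad \operatorname{Var}^*\phi(X^*_{t+1})=v(Y_t)+o_P(1),\quad E^*|\phi(X^*_{t+1})|^{s/4}=O_P(1).$$

PROOF. For $\varphi\in\{1,\phi,\phi^2,|\phi|^{s/4}\}$ put

$$S_\varphi(y)=\frac1{nb^m}\sum_t\varphi(X_{t+1})K((y-Y_t)/b).$$

Each $\varphi(X_1)$ has a finite fourth moment, and $\sum_j\alpha(j)^{1/2}<\infty$. Davydov's inequality gives $\operatorname{Var}S_\varphi(y)\le C/(nb^{2m})$. The same bound holds with $|\varphi|$ in place of $\varphi$ and the indicator of a fixed ball in place of $K$.

Take a grid of mesh $\eta b$ in $D^I$. It has $O((\eta b)^{-m})$ points. By Chebyshev's inequality and (A4), all these centered averages tend to zero in probability uniformly on the grid.

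Moving $y$ to its nearest grid point changes the kernel by at most $C\eta$ times the indicator of a ball. Hence $\sup_{D^I}|S_\varphi-ES_\varphi|\le C\eta+o_P(1)$ for every $\eta>0$.

By (A2), the first three expectations converge uniformly to $f$, $fg$ and $f(v+g^2)$, and the fourth is bounded. The bootstrap moments are the ratios $S_\varphi(Y_t)/S_1(Y_t)$. ∎

The first step of the next proof refines the subsequence splitting of Kadec and Pełczyński (1962) by applying it to all marginals at once. The last step uses a cellwise version of the decomposition of Hoeffding (1948).

**LEMMA 5.3.** *Assume* (A2) *and* (A3), *and let the weights have order at least $r$. Fix $\delta\in(0,1)$ and $L\in\mathbb N$. Every subsequence has a further subsequence along which there are functions $w_T^A$, for $A\subset I$ with $|A|\ge r$, such that $\|w_T^A\|\le2$,*

$$\limsup\Big\|w_T-\sum_Aw_T^A\Big\|\le2\delta,\tag{5.3}$$

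*and*

$$\limsup|\Gamma_l(w_T^A,w_T^{A'})|\le\delta\qquad\text{if }|l|\le L\text{ and }A'\ne A+l.\tag{5.4}$$

PROOF. *Step 1: assigning a subset of $I$ to each point.* The function $\pi=w_T^2$ is a probability density on $D^I$. Let $\pi_A(y_A)$ be its marginals, with $\pi_\emptyset=1$. Pass to a subsequence along which, for every $A$, the law of $\pi/\pi_A$ under $\pi$ converges weakly on the compact space $[0,\infty]$.

Choose $M>1$ so that the masses which the limit laws give to $[M,\infty)$ sum to less than $\delta^2$. Apply the portmanteau theorem to the closed intervals $[M,M']$ and let $M'$ increase slowly. This gives $M_T\to\infty$ such that the set

$$\mathcal N=\{y:\ M\le\pi/\pi_A\le M_T\text{ for some }A\subset I\}$$

eventually has $\pi$-measure at most $\delta^2$. Equivalently, $\|w_T1_{\mathcal N}\|\le\delta$.

For $y\notin\mathcal N$ with $\pi(y)>0$, let $A(y)$ be a set of smallest size such that $\pi<M\pi_A$, breaking ties by a fixed order. Such a set exists because $\pi_I=\pi$. Put

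$$u^A=w_T\,1\{y\notin\mathcal N,\ A(y)=A\}.$$

Where $u^A\ne0$, we have $M_T\pi_B<\pi<M\pi_A$ for every $B\subsetneq A$. Therefore

$$|u^A|\le H_A:=(M\pi_A)^{1/2}\prod_{B\subsetneq A}1\{M\pi_A>M_T\pi_B\}.$$

The envelope $H_A$ depends only on $y_A$, and $\|H_A\|\le M^{1/2}$. For $B\subsetneq A$ we have $H_A\le M\pi_A(M_T\pi_B)^{-1/2}$ where $\pi_B>0$, and $H_A=0$ almost everywhere else. Thus

$$\int H_A\,dy_{A\setminus B}\le M(\pi_B/M_T)^{1/2}.\tag{5.5}$$

Taking $B=\emptyset$ shows that $\|u^A\|_1\to0$ for $A\ne\emptyset$.

*Step 2: pieces attached to different times.* If $A'\ne A+l$, the time sets $-A$ and $l-A'$ differ. By symmetry we may assume that the first is not contained in the second. Write their intersection as $-B$, where $B\subsetneq A$.

In (5.2), bound $u^A$ and $u^{A'}$ by their envelopes, and integrate first over the times in $-(A\setminus B)$. The second envelope does not depend on these variables. By (5.5) and the Cauchy–Schwarz inequality,

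$$|\Gamma_l(u^A,u^{A'})|\le CMM_T^{-1/2}\,\|\pi_B^{1/2}\|\,\|H_{A'}\|\le CM^{3/2}M_T^{-1/2}\to0.\tag{5.6}$$

*Step 3: the case $r\ge2$.* For $|A|<r$, condition (2.1) gives

$$\|u^A\|^2\le\int|w_T|H_A\le M^{1/2}\Big\|\int|w_T|\,dy_{I\setminus A}\Big\|\to0.$$

The functions $w_T^A=u^A$, $|A|\ge r$, therefore have the required properties.

*Step 4: the case $r=1$.* The piece $u=u^\emptyset$ need not be small now, but it satisfies $|u|\le M^{1/2}$. Divide $D$ into $2^j$ equal cells, and let $\bar\kappa_l$ be the average of $\kappa_l$ over the resulting product cells. Fix $j$ so large that

$$\|\kappa_l-\bar\kappa_l\|_1\le\delta/(4^mM)\qquad\text{for }|l|\le L.$$

Let $\mathsf P$ denote averaging over the cells in one coordinate. Let $\Pi^A$ apply $\mathrm{Id}-\mathsf P$ in each coordinate of $A$ and $\mathsf P$ in each of the others. The $\Pi^A$ are orthogonal projections whose sum is the identity, and $|\Pi^Au|\le2^mM^{1/2}$. Define

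$$w_T^A=u^A+\Pi^Au,\qquad A\ne\emptyset.$$

The remainder in (5.3) is $w_T1_{\mathcal N}+\Pi^\emptyset u$, and

$$\Pi^\emptyset u=\Pi^\emptyset\Big(w_T-\sum_{A\ne\emptyset}u^A\Big)-\Pi^\emptyset(w_T1_{\mathcal N}).$$

The first term on the right tends to zero, because $\Pi^\emptyset$ has finite rank and its argument tends weakly to zero. The second has norm at most $\delta$. This proves (5.3).

For (5.4), expand $\Gamma_l(w_T^A,w_T^{A'})$ into four terms. One is covered by (5.6). The two mixed terms tend to zero, since each pairs a bounded function with a function tending to zero in $L^1$.

In the last term, $\Gamma_l(\Pi^Au,\Pi^{A'}u)$, replacing $\kappa_l$ by $\bar\kappa_l$ costs at most $\delta$. Choose a time $\tau$ belonging to exactly one of $-A$ and $l-A'$. As a function of $x_\tau$, one factor has mean zero on each cell, while the other factor and $\bar\kappa_l$ are constant on each cell. The integral with $\bar\kappa_l$ is therefore zero. ∎

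**PROOF OF THEOREM 2.1.** i) Boundedness of $\lambda_T$ follows from Lemma 5.1. By (A5), the limit law of the estimator is determined by $S=n^{-1/2}\sum_t\xi_t$. We use blocks of fixed length, in the manner of Newman (1980).

Split the indices into consecutive blocks of length $L$, the last possibly shorter. Let $S_j$ be the contribution of block $j$ to $S$. For real $a$,

$$\Big|Ee^{\mathrm iaS}-\prod_jEe^{\mathrm iaS_j}\Big|\le\sum_j\big|\operatorname{Cov}\big(e^{\mathrm ia(S_1+\dots+S_{j-1})},e^{\mathrm iaS_j}\big)\big|.\tag{5.7}$$

Put $\chi_t=\exp(\mathrm ia\xi_t/\sqrt n)$. Over their respective index ranges, expand the two exponentials as

$$1+\sum_t(\chi_t-1)\prod_{\tau<t}\chi_\tau\qquad\text{and}\qquad 1+\sum_{t'}(\chi_{t'}-1)\prod_{\tau>t'}\chi_\tau.$$

By Lemma 5.1, the covariance of terms $t$ and $t'$ has modulus at most $a^2\rho(t'-t)/n$. At most $n\min(1,l/L)$ pairs at distance $l$ lie in different blocks. So (5.7) is at most $a^2\eta_L$, where

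$$\eta_L=\sum_{l\ge1}\min(1,l/L)\rho(l)\to0\qquad(L\to\infty).$$

Similarly, $|\sum_j\operatorname{Var}S_j-\sum_l\gamma_T(l)|\le2\eta_L+o(1)$. For fixed $L$,

$$\sum_jES_j^4\le C_L\|w_T\|_\infty^2/n\to0.$$

Lyapunov's argument gives $\prod_jEe^{\mathrm iaS_j}=\exp(-\frac12a^2\sum_j\operatorname{Var}S_j)+o(1)$. Letting $T\to\infty$ and then $L\to\infty$ proves the assertion about $\hat\theta-\bar\theta$.

For the bootstrap, note that $\|w_T^2\|^2\le\|w_T\|^2_\infty=o(n)$. By (A5), Lemma 5.2 and (5.1),

$$\frac1n\sum_t\hat w_T^2(Y_t)\operatorname{Var}^*\phi(X_{t+1}^*)=\frac1n\sum_tw_T^2(Y_t)v(Y_t)+o_P(1)=\gamma_T(0)+o_P(1).$$

Condition (A5) also gives $\max_t\hat w_T^2(Y_t)/n\to0$ in probability. The conditional Lyapunov condition with exponent $s/4>2$ then follows from Lemma 5.2.

ii) Fix $L$ and $\delta$, and take a subsequence as in Lemma 5.3. Along it, for $|l|\le L$,

$$\gamma_T(l)=\sum_{A:\ A+l\subset I}\Gamma_l(w_T^A,w_T^{A+l})+e_T(l),\qquad \limsup|e_T(l)|\le C\delta.\tag{5.8}$$

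The sum runs over $A\subset I$ with $|A|\ge r$, and $C$ does not depend on $\delta$. The sum is empty if $|I\cap(I+l)|<r$.

Put $V_A=\Gamma_0(w_T^A,w_T^A)$. Then $\gamma_T(0)=\sum_AV_A+e_T(0)$, and stationarity gives

$$|\Gamma_l(w_T^A,w_T^{A+l})|\le\tfrac12(V_A+V_{A+l}).$$

Every set with at least $r$ elements has at most $\mu_r$ translates in $I$. Summing (5.8) over $l$ therefore yields

$$\limsup\Big\{\sum_{|l|\le L}|\gamma_T(l)|-\mu_r\gamma_T(0)\Big\}\le CL\delta.\tag{5.9}$$

This last count is the one behind the variance drop inequality for independent variables; see Madiman and Barron (2007).

Since every subsequence has a further subsequence satisfying (5.9), the bound holds along the whole sequence. Let $\delta\to0$ and then $L\to\infty$, using $|\gamma_T(l)|\le\rho(l)$. This proves (2.2).

The same subsequence argument gives $\gamma_T(l)\to0$ when the sum in (5.8) is empty. By dominated convergence,

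$$\lambda_T=\sum_{|l|\le l_r}\frac{\gamma_T(l)}{\gamma_T(0)}+o(1).\tag{5.10}$$

In particular, $\lambda_T\to1$ if $\mu_r=1$.

iii) By (A5) and Lemma 5.2, $n^{-1}\sum_t(\hat\xi_t/\|W_T\|-\xi_t)^2\to0$ in probability. In view of (5.10), it suffices to show that $n^{-1}\sum_t\xi_t\xi_{t+l}-\gamma_T(l)\to0$ in probability for each fixed $l$.

Replacing each $\varepsilon_t$ by $\varepsilon_t1\{|\varepsilon_t|\le M\}$ changes the product by $O(M^{-1})$ in $L^1$, uniformly in $T$. Split the truncated product according to which of its two weights is larger in modulus. The two parts are bounded by $M^2w_T^2(Y_t)$ and $M^2w_T^2(Y_{t+l})$. By (5.1), their averages have variance $O(M^4\|w_T\|_\infty^2/n)=o(1)$. Now let $M\to\infty$. ∎

**PROOF OF PROPOSITION 2.1.** We follow the usual series argument (Newey (1997)), with (5.1) in place of independence. Let $a$ be the vector of values of the functional on the basis, and put $\hat\Sigma=n^{-1}\sum_t\psi(Y_t)\psi(Y_t)'$. Then $W_T=a'\psi$, $\|W_T\|\asymp|a|$ and $\|w_T\|_\infty\le C\zeta_T$. Whenever $\hat\Sigma$ is invertible, $\hat W_T=a'\hat\Sigma^{-1}\psi$.

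Since $N\le\zeta_T^2$, applying (5.1) to each entry gives

$$E|\hat\Sigma-\mathrm{Id}|_F^2\le\frac{C\zeta_T^4}n,\qquad E|(\hat\Sigma-\mathrm{Id})a|^2\le\frac{C\zeta_T^2|a|^2}n,\qquad E\Big|\frac1{\sqrt n}\sum_t\psi(Y_t)\varepsilon_t\Big|^2\le C\zeta_T^2,$$

where $|\cdot|_F$ is the Frobenius norm. Thus $\hat\Sigma$ is invertible with probability tending to one, and $|(\hat\Sigma^{-1}-\mathrm{Id})a|/|a|=O_P(\zeta_T/\sqrt n)$. It follows that $\|\hat w_T-w_T\|_\infty$ and the first sum in (A5) are both $O_P(\zeta_T^2/\sqrt n)=o_P(1)$. This implies (A5). ∎

**PROOF OF THEOREM 3.1.** *Step 1: the processes.* A stationary Gaussian autoregression is geometrically strongly mixing, and its spectral density is bounded away from zero and infinity. The covariance matrix of any finite set of distinct observations therefore has its eigenvalues in a fixed compact subset of $(0,\infty)$. This gives (A1)–(A3).

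Let $c(j)$ be the autocovariance of $\mathcal G(\beta,\beta',l)$. For $\beta'=0$ the process is $X_t=\beta X_{t-p}+e_t$. Its autocovariance $c_0(j)$ equals $\beta^{|j|/p}$ if $p$ divides $j$, and zero otherwise. The Durbin–Levinson recursion gives

$$c(j)=c_0(j)\quad(|j|<p+l),\qquad c(p+l)=c_0(p+l)+\beta'(1-\beta^2).$$

Hence the law of $p+l$ consecutive observations does not depend on $\beta'$. The coordinates of $Y_t$ are independent standard normal variables, $g(y)=\beta y_{i_m}$, and $\varepsilon_t=X_{t+1}-\beta X_{t+1-p}$ is independent of $Y_t$. For $\beta'=0$ the $\xi_t$ are martingale differences, which completes the proof of iii).

In general,

$$\operatorname{Cov}(\varepsilon_0,\varepsilon_j)=(1+\beta^2)c(j)-\beta c(j-p)-\beta c(j+p).$$

This gives $\operatorname{Var}\varepsilon_0=1-\beta^2$ and $\operatorname{Corr}(\varepsilon_0,\varepsilon_l)=-\beta\beta'$, proving ii). In case i), the correlation at lag one is $\beta^2\to1$. By the triangle inequality in $L^2$, the correlation at every fixed lag also tends to one. This proves i).

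*Step 2: the weights.* Let $\nu$ be the standard normal law conditioned on $D$. Up to a constant factor, $W_T$ is the representer of evaluation at $x$ on the space (3.1), with the inner product of $L^2(\nu^{\otimes I})$.

Write $\mathcal U_J=\mathcal U^1\oplus\mathcal U^0$ orthogonally in $L^2(\nu)$, where $\mathcal U^1$ consists of the affine functions on $D$. The reproducing kernel $G_J(z,\cdot)$ of $\mathcal U_J$ is supported on the cell of $z$. Its squared norm is of exact order $J$, uniformly in $z$. The reproducing kernel $G_J^0$ of $\mathcal U^0$ differs from $G_J$ by a bounded function.

The space (3.1) is the orthogonal sum of two subspaces. The first consists of the functions $\sum_kq(y_{A+k})$ with $q\in(\mathcal U^0)^{\otimes r}$. The second is contained in

$$\bigoplus_{B\subset I,\ |B|<r}(\mathcal U^0)^{\otimes B}\otimes(\mathcal U^1)^{\otimes(I\setminus B)},$$

where evaluation has squared norm $O(J^{r-1})$. In the first subspace, summands with different $k$ are orthogonal. The representer there is consequently

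$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}Q(y_{A+k}),\qquad Q=\sum_{k'\in\mathcal K}(G_J^0)^{\otimes r}(x_{A+k'},\cdot).$$

These formulas give $\zeta_T^2=O(J^r)$, so Proposition 2.1 yields (A5). Since $g$ belongs to the model, $\bar\theta=g(x)$ whenever $\hat\Sigma$ is invertible.

Replacing $G^0_J$ by $G_J$ changes $Q$ by $O(J^{(r-1)/2})$ in $L^2$. For large $J$, any two of the resulting summands either coincide or have disjoint supports. Hence $\|Q\|^2\asymp J^r$, and

$$\Big\|w_T-\sum_{k\in\mathcal K}q_T(y_{A+k})\Big\|\to0,\tag{5.11}$$

where $\|q_T\|\asymp1$ and $q_T$ is supported on at most $m$ product cells.

By the Cauchy–Schwarz inequality, integrating $|q_T|$ over any one coordinate leaves a function of norm $O(J^{-1/2})$. This gives (2.1) for all sets of fewer than $r$ coordinates. In particular $\|w_T\|_1\to0$, and the order is at least $r$.

For the ordinary additive fit, the representer is an affine function of bounded norm plus $\sum_{i\in I}G_J^0(x_i,y_i)$. If the $x_i$ are equal, (5.11) holds again, with $r=1$ and $|\mathcal K|=m$.

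*Step 3: the variance ratio.* Insert (5.11) in (5.2). The term with indices $k,k'$ is $O(J^{-1/2})$ unless the lag is $k'-k$, because otherwise one coordinate of a factor $q_T$ can be integrated out first. The tails of the sum over lags are uniformly small by Lemma 5.1.

Put $X_{-A}=(X_{-i})_{i\in A}$ and $\tilde\varepsilon_t=\varepsilon_t1\{Y_t\in D^I\}$. Shifting the surviving terms in time gives

$$\lambda_T=\frac{E\big[q_T^2(X_{-A})\,(\sum_{k\in\mathcal K}\tilde\varepsilon_k)^2\big]}{E\big[q_T^2(X_{-A})\sum_{k\in\mathcal K}\tilde\varepsilon_k^2\big]}+o(1).\tag{5.12}$$

For each $k\in\mathcal K$, the vector $X_{-A}$ is part of $Y_k$ and is therefore uncorrelated with $\varepsilon_k$. By joint normality, it is independent of the whole vector $(\varepsilon_k)_{k\in\mathcal K}$. Without the truncation, the ratio in (5.12) would thus equal $\Lambda$.

Since $\varepsilon_k$ and the coordinates of $Y_k$ are mutually independent, on the event $\{X_{-A}\in D^A\}$ we have

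$$E\big[(\varepsilon_k-\tilde\varepsilon_k)^2\mid X_{-A}\big]\le\eta^2E\varepsilon_0^2,\qquad \eta^2=mP(|X_0|>R).$$

For $\eta\le1/2$, the conditional triangle inequality shows that the ratio in (5.12) differs from $\Lambda$ by at most $C_m\eta$, where $C_m$ depends only on $m$. Choosing $R$ large proves (3.2). ∎

**PROOF OF COROLLARY 3.1.** i) Choose $A$ attaining the maximum in (1.3), and let $\mathcal K$ contain all its admissible shifts. By Theorem 3.1 i), the limit points of $\lambda_T$ can all be made arbitrarily close to $\mu_r$. Together with Theorem 2.1, this gives the supremum and the assertion about coverage.

For the infimum, choose $A$ of size $r$ with $A$ and $A+l_r$ contained in $I$. Apply Theorem 3.1 ii) with $l=l_r$ and $\beta=\beta'$ near one.

ii) Use the first estimator in part i), with the processes $\mathcal G(\beta,-\beta,1)$ and $\mathcal G(\beta,0,1)$. They have the same law of $(X_{t+1},Y_t)$, and hence the same $c_T$ and $\sigma_T$. Choose $\beta$ and $R$ so that $\liminf\lambda_T\ge\mu_r-\delta$ under the first. By Theorem 2.1 i), the required coverage forces $\liminf c_T/\sigma_T\ge z\sqrt{\mu_r-\delta}$. Under the second process, $\lambda_T=1$.

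iii) The first assertion follows from (5.10), which involves only the law of $(X_{-i_m},\dots,X_{l_r+1})$. For the second, apply Theorem 3.1 ii) and iii) with $l=l_r$, a fixed $\beta\ne0$, two different values of $\beta'$ and a sufficiently large $R$. ∎
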